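\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cM{\mathcal{M}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}

\begin{document}
\sloppy

\title{Hiding a password on an erasure channel with memory (on when noise non-uniformity gives secrecy)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A password is encoded and broadcast, without a shared key or feedback, to listeners whose channels erase characters according to stationary ergodic processes. We determine when it can be sent at a positive rate so that, asymptotically, one listener finds it at the first guess while a second does no better than guessing blindly. This is possible if and only if the second listener's erasures are not stochastically dominated by the first's. The criterion holds for every alphabet, including the binary one, and for a Gaussian channel that switches between two noise levels. On these channels any guesswork advantage, at any one length, can be amplified into strong secrecy, and any two distinct noise laws with the same average permit secrecy in both directions. More generally, up to scale and an arbitrarily small error, coding can make the growth rate of guesswork follow any continuous, stochastically increasing function of the noise law. For hidden Markov erasures with positive transition probabilities, we identify the best advantage in average guesswork in the limit of large alphabets. For erasures caused by Gaussian processes crossing a common threshold, we bound the secrecy capacity by the largest difference between their autocorrelations.
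\end{abstract}

\section{Introduction}

This paper determines which differences between the noise on two erasure channels can be used to hide a password from the listener on one of them. To fix ideas, suppose that a door reader loses $99\%$ of the characters that a card transmits, independently of one another. A nearby eavesdropper loses only $1\%$, but her losses come in bursts. The card knows these statistics, never learns which characters were lost, and shares no key with the reader. Can it encode a long password so that the reader needs one guess, while the eavesdropper gains nothing by listening?

Christiansen, Duffy, du Pin Calmon and M\'edard \cite{CDCM} analyzed uncoded i.i.d. strings subject to correlated erasures. They discovered that the listener with more erasures on average can have the smaller average guesswork. They contrasted this with Wyner's wiretap channel \cite{Wyner}, remarked that few results let the noisier of two receivers recover a message better, and proposed designing schemes around the effect. The advantage they found comes from rare events. In a typical uncoded transmission, the listener with fewer erasures still needs fewer guesses.

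For stationary ergodic noise that is independent of the transmission, we find exactly when such schemes exist. If the two noises can be coupled so that everything the eavesdropper loses is also lost by the recipient, then no code gives the recipient any advantage. Corollary \ref{cor:dichotomy} shows that in every other case there is strong secrecy at a positive rate. For this class of noise, therefore, the effect found in \cite{CDCM} always signals a positive secrecy capacity.

The corollary follows from Theorem \ref{thm:main}, which treats all listeners at once. Without coding, the typical growth rate of guesswork is proportional to the average noise. With coding, it can approximate a multiple of any continuous function of the noise law that is increasing in the stochastic order, and this monotonicity is necessary. Both results also hold when a jammer switches a Gaussian channel between two noise levels, however close these are.

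The rates that we guarantee can be small, and we do not have a general formula for the capacity. We give two quantitative results for erasures. For hidden Markov noise with positive transition probabilities, Theorem \ref{thm:average} finds the best advantage in the moments of guesswork as the alphabet, or the order of the moment, becomes large. For thresholded Gaussian noise, Theorem \ref{thm:gauss} bounds the secrecy capacity in terms of autocorrelations alone. Its upper bound can be arbitrarily smaller than the usual one obtained by coupling.

For memoryless channels, the secrecy capacity vanishes exactly when the eavesdropper's channel is less noisy \cite{CK}, a condition that is in general strictly weaker than degradation \cite{KM}. For channels with memory there are capacity formulas that optimize over all input processes \cite{Hayashi,BL}, but they do not reveal when the optimum is zero. Stochastic orders have been used to compare memoryless fading wiretap channels \cite{LJ}, and secrecy codes have been designed for block fading \cite{SKV}. Differences in coherence time are the resource behind blind interference alignment \cite{Jafar}. A better placed eavesdropper can also be overcome by public discussion or feedback \cite{Maurer,Czap}, neither of which is available here. Guessing by a wiretapper on memoryless channels is studied in \cite{Chan}, and guessing with side information in \cite{Li,GMT}.

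The closest construction to ours is secret sharing for a general access structure \cite{ISN}. It makes a secret unavailable on any prescribed increasing family of erasure patterns. Its alphabet must, however, grow with the number of characters involved, even for threshold families \cite{BGK}, and there is no bound on the number of characters needed to witness a failure of domination. Lemma \ref{lem:decoy} is a substitute that works with single bits. Its use of a rarely sent input is familiar from \cite{KM,Verdu}.

\section{Guesswork, coding and erasure channels}

Let $\A=\{0,\ldots,m-1\}$ with $m\geq2$. A \emph{code} of length $k$ consists of a random password $W$, taking finitely many values, and a possibly random map from $W$ to a string $X\in\A^k$. A \emph{pattern} is an element $s$ of $\{0,1\}^k$. On the \emph{erasure channel} the listener's observation $Y$ consists of those $X_i$ for which $s_i=0$.

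On the \emph{two-level Gaussian channel}, $X$ lies instead in $\R^k$, with $k^{-1}\sum_iX_i^2$ at most a fixed positive constant, and $Y_i=X_i+\sigma_{s_i}\xi_i$. The $\xi_i$ are independent standard normal variables, and the levels $0<\sigma_0<\sigma_1$ are the same for all listeners. On either channel a listener knows the code and her own pattern. Logarithms are natural.

\begin{assumption}
\label{ass:stationary}
A listener's pattern is $S=(S_1,\ldots,S_k)$, where $\{S_i\}$ is a stationary binary process independent of $(W,X)$ and of the $\xi_i$.
\end{assumption}

This assumption is in force throughout. Let $\cM$ be the set of stationary laws, which is compact under convergence of finite dimensional distributions. For $F\subset\{0,1\}^l$, write $\mu(F)$ for the probability under $\mu\in\cM$ that $(S_1,\ldots,S_l)\in F$. Patterns are ordered coordinatewise, and $F$ is \emph{increasing} if $s\in F$ and $s\leq t$ imply $t\in F$. The stochastic order is defined by
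\begin{align*}
\nu\preceq\mu\iff \nu(F)\leq\mu(F)\text{ for all $l$ and all increasing }F.
\end{align*}
By Strassen's theorem \cite{Strassen}, this holds exactly when, for each $k$, patterns $S'\sim\nu$ and $S\sim\mu$ can be coupled with $S'\leq S$.

The listener tests passwords in decreasing order of posterior probability. Her guesswork is denoted $G_s$ when the pattern is $s$, and $G_\mu$ when it is drawn from $\mu$. For every $n$, this strategy maximizes the chance of success within $n$ guesses. If $s\leq t$, the observation under $t$ can be simulated from that under $s$. Thus $P(G_s>n)$ is increasing in $s$, and for every code
\begin{align}
\label{eq:monotone}
\nu\preceq\mu\implies P(G_\nu>n)\leq P(G_\mu>n)\text{ for all }n.
\end{align}

A sequence of codes has \emph{rate} $R$ if $W$ is uniform on $M_k$ values and $k^{-1}\log M_k\to R$. It is \emph{readable} under $\mu$ if $P(G_\mu=1)\to1$. It is \emph{sealed} under $\mu$ if there are laws $\omega_s$, not depending on the password, such that
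\begin{align*}
E\,\|P(Y\in\cdot\,|\,W,S)-\omega_S\|\to0\quad\text{when }S\sim\mu,
\end{align*}
where $\|\cdot\|$ is total variation distance. This is what we mean by strong secrecy. It implies, uniformly in $n$, that
\begin{align}
\label{eq:blind}
P(G_\mu\leq n)\leq n/M_k+o(1).
\end{align}
The secrecy capacity $C(\mu,\nu)$ is the supremum of the rates of sequences that are readable under $\mu$ and sealed under $\nu$. It does not depend on how the two listeners' noises are coupled.

We use the following known results.

\begin{proposition}[\cite{Shannon,Hayashi,Cuff}]
\label{prop:random}
Let $V$ take finitely many values, let $Y$ be the output of a channel with input $V$, and set $\jmath=\log(p(Y|V)/p(Y))$. Draw a codebook $v_1,\ldots,v_N$ of independent copies of $V$. For every $\theta$, the mean error probability of maximum likelihood decoding of a uniform index is at most $P(\jmath\leq\theta)+Ne^{-\theta}$, and
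\begin{align*}
E\Big\|\frac1N\sum_{j}p(\cdot|v_j)-p(\cdot)\Big\|
\leq P(\jmath>\theta)+\frac12\sqrt{e^\theta/N}.
\end{align*}
\end{proposition}

\begin{proposition}[\cite{Arikan}]
\label{prop:arikan}
If $W$ takes $M$ values, $Y$ is discrete and $\alpha>0$, the guesswork $G$ of $W$ given $Y$ satisfies $(1+\log M)^{-\alpha}g\leq E(G^\alpha)\leq g$, where
\begin{align*}
g=\sum_y\Big(\sum_wP(W=w,Y=y)^{1/(1+\alpha)}\Big)^{1+\alpha}.
\end{align*}
\end{proposition}

\begin{proposition}[\cite{MS}]
\label{prop:slepian}
Let $Z,Z'$ be Gaussian vectors with equal one dimensional marginals and $\mathrm{Cov}(Z_i,Z_j)\leq\mathrm{Cov}(Z'_i,Z'_j)$ for all $i,j$. Then $Ef(Z)\geq Ef(Z')$ for every bounded measurable $f$ that is submodular, meaning that $f(z\vee z')+f(z\wedge z')\leq f(z)+f(z')$.
\end{proposition}

\section{Coded guesswork - General Results}

Call $\Phi:\cM\to[0,1]$ a \emph{profile} if it is continuous and equals $1$ at the law of the all-ones sequence. A profile is \emph{realizable} if, for each $\epsilon>0$, there is a sequence of codes of some rate $R>0$ such that
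\begin{align*}
P\left(\left|\frac{\log G_\mu}{kR}-\Phi(\mu)\right|>\epsilon\right)\to0
\text{ for every ergodic }\mu.
\end{align*}
In words, $\Phi(\mu)$ is the fraction of the password that a listener with noise $\mu$ is left to guess. On the erasure channel, an uncoded uniform string realizes the average noise. Our main result is the following.

\begin{theorem}
\label{thm:main}
Consider the erasure channel with any $m\geq2$, or the two-level Gaussian channel.

(i) Let $\cB$ and $\cE\neq\emptyset$ be closed subsets of $\cM$ such that $\nu\not\preceq\mu$ for all $\mu\in\cB$ and $\nu\in\cE$. For every sufficiently small $R>0$, there is a single sequence of codes of rate $R$ that is readable under every ergodic law in $\cB$ and sealed under every ergodic law in $\cE$.

(ii) A profile $\Phi$ is realizable if and only if $\nu\preceq\mu$ implies $\Phi(\nu)\leq\Phi(\mu)$.
\end{theorem}

The proof rests on two lemmas, in which the Gaussian power constraint is set aside. A \emph{window code} of length $l$ is a random map from a uniform variable $V$ on a finite set to a block of $l$ inputs, the block taking finitely many values. Let $I_t$ be the mutual information between $V$ and the observation under the pattern $t\in\{0,1\}^l$, and put $I(\mu)=\sum_t\mu(\{t\})I_t$.

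Suppose that an increasing event $F$ is slightly more likely for the eavesdropper than for the recipient. It is not enough to hide $V$ on $F$. The information must also be nearly constant off $F$, since there the eavesdropper may receive many more characters than the recipient. The first lemma achieves both.

\begin{lemma}
\label{lem:decoy}
Let $F\subset\{0,1\}^l$ be increasing, and neither empty nor the whole space. For $0<\epsilon\leq1/2$, on either channel, there are a window code and $\iota>0$ such that
\begin{align*}
|I_t/\iota-1_{\{t\notin F\}}|\leq\epsilon\quad\text{for all }t\in\{0,1\}^l.
\end{align*}
On the erasure channel one can have $I_t=\iota$ for all $t\notin F$, and $\iota\geq\epsilon\log2/(2|F|)$.
\end{lemma}

\begin{IEEEproof}
Let $V$ be a fair bit and $0<\eta\leq1/4$. Given $V$, let $U=1$ with probability $2\eta V$ and $U=0$ otherwise, so that $P(U=1)=\eta$. If $U=1$, send the zero block. If $U=0$, draw $D$ uniformly from $F$ and send a decoy block determined by $D$, as specified below. Set $\iota=I(V;U)$.

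Fix a pattern $t$, let $Q=P(U=1|Y)$, and write $E_1$ for expectation given $U=1$. Since $2P(V=1|Y)-1=(Q-\eta)/(1-\eta)$,
\begin{align*}
I_t=E\,\psi\left(\frac{Q-\eta}{1-\eta}\right),\qquad
\psi(x)=\sum_{j\geq1}\frac{x^{2j}}{2j(2j-1)}.
\end{align*}
Here $\psi(x)$ is the divergence of a Bernoulli$((1+x)/2)$ law from the uniform one. It satisfies $0\leq\psi(x)\leq x^2\log2$ and $\psi(1)=\log2$. The same formula with $U$ in place of $Y$ gives
\begin{align*}
\eta\log2\leq\iota\leq\eta\log2/(1-\eta).
\end{align*}
Using $EQ=\eta$, $EQ^2=\eta E_1Q$ and data processing, we obtain
\begin{align}
\frac{I_t}{\iota}&\leq\min\left(1,\frac{E_1Q}{(1-\eta)^2}\right),
\label{eq:up}\\
\frac{I_t}{\iota}&\geq\frac{1-\eta}{\log2}\,E_1\psi\left(\frac{Q-\eta}{1-\eta}\right).
\label{eq:down}
\end{align}

On the erasure channel, the decoy is the binary string $D$ itself. Under $t$ it looks like the zero block exactly when $D\leq t$. If $t\notin F$ this cannot happen, because $F$ is increasing. Then $Y$ determines $U$ and $I_t=\iota$. If $t\in F$, it happens with probability at least $P(D=t)=1/|F|$, so
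\begin{align*}
E_1Q\leq\frac{\eta}{\eta+(1-\eta)/|F|}\leq\eta|F|.
\end{align*}
With $\eta=\epsilon/(2|F|)$, inequality \eqref{eq:up} gives $I_t\leq\epsilon\iota$.

On the Gaussian channel, the decoy for $d\in F$ is $\sigma_1(2A/|d|)^{1/2}d$, where $A$ is large and $|d|$ is the number of ones in $d$. This number is positive, as $F$ is not the whole space. Given $U=1$, the log-likelihood ratio $L_d$ of the zero block against this decoy is normal, with mean
\begin{align*}
\frac{A}{|d|}\sum_{i:\,d_i=1}\frac{\sigma_1^2}{\sigma_{t_i}^2}
\end{align*}
and variance twice its mean. Put $\kappa=(\sigma_1^2/\sigma_0^2-1)/(2l)$. The mean is $A$ if $d\leq t$, and at least $A(1+2\kappa)$ otherwise. Choose $\eta=e^{-A(1+\kappa)}$. The posterior odds are
\begin{align*}
\frac{Q}{1-Q}=\frac{\eta|F|}{(1-\eta)\sum_{d\in F}e^{-L_d}},
\end{align*}
and each $L_d$ has fluctuations of order $\sqrt A$. As $A\to\infty$, in probability given $U=1$, we thus have $Q\to0$ if $t\in F$ and $Q\to1$ if $t\notin F$. Apply \eqref{eq:up}, \eqref{eq:down} and bounded convergence.
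\end{IEEEproof}

The second lemma is Wyner's binning construction, made to work for all ergodic laws simultaneously. Bounded differences are used in a similar way for soft covering in \cite{YC}.

\begin{lemma}
\label{lem:outer}
Fix a window code of length $l$, numbers $0\leq a<b$ and $0<R<(b-a)/l$, and sizes $M_k$ with $k^{-1}\log M_k\to R$. There is a sequence of codes of these sizes that is readable under every ergodic $\mu$ with $I(\mu)\geq b$, and sealed under every ergodic $\mu$ with $I(\mu)\leq a$.
\end{lemma}

\begin{IEEEproof}
Let $r=\lfloor(k-l)/l^2\rfloor$. Lay out $l$ runs, each made of $r$ consecutive windows and one unused position, and send $0$ outside the windows. There are $n=lr$ windows, and $k=nl+O(1)$. For a pattern $s$, let $\bar I(s)$ be the average of $I_t$ over the $n$ restrictions $t$ of $s$ to the windows.

We claim that $\bar I(S)\to I(\mu)$ in probability for each ergodic $\mu$. Let $T$ be the shift. By the ergodic theorem for $T^l$, the average over the first run converges in $L^1$ to a $T^l$-invariant function $\varphi$ with mean $I(\mu)$. Run $u$, for $0\leq u<l$, is the first run shifted by $u(rl+1)$, so its average converges in $L^1$ to $\varphi\circ T^u$. The mean of these $l$ functions is $T$-invariant, and hence equals $I(\mu)$.

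Choose $\delta>0$ with $lR+7\delta\leq b-a$. Assign to each password $N_0=\lceil e^{n(a+3\delta)}\rceil$ words of length $n$, all letters being independent copies of $V$. The sender picks one of the password's words uniformly and passes its letters independently through the window code. For large $k$, the total number of words satisfies
\begin{align*}
e^{3n\delta}\leq N=M_kN_0\leq e^{n(b-3\delta)}.
\end{align*}

Fix $s$. The information density $\jmath$ of a word and its observation has mean $n\bar I(s)$, and is a sum of $n$ independent terms having finitely many possible laws. Each term $\jmath'$ is bounded above and has $Ee^{-\jmath'}\leq1$. By Chernoff's bound, the probability that $|\jmath-n\bar I(s)|\geq n\delta$ is at most $2e^{-cn}$, where $c>0$ depends only on $\delta$ and the window code.

If $\bar I(s)\geq b-\delta$, Proposition \ref{prop:random} with $\theta=n(b-2\delta)$ bounds the mean error in decoding the word by $2e^{-cn}+e^{-n\delta}$. If $\bar I(s)\leq a+\delta$, let $\omega_s$ be the law of the observation of a uniform word. With $\theta=n(a+2\delta)$, the proposition bounds the mean of
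\begin{align}
\label{eq:leak}
\frac1{M_k}\sum_w\|P(Y\in\cdot\,|\,W=w,S=s)-\omega_s\|
\end{align}
by $2e^{-cn}+e^{-n\delta/2}$.

Replacing one word changes \eqref{eq:leak} by at most $1/N$. The same is true of the probability of correct decoding, which is $N^{-1}\int\max_jp(y|v_j)\,dy$. By McDiarmid's inequality, either quantity deviates from its mean by more than $e^{-n\delta}$ with probability at most $2\exp(-2e^{n\delta})$. There are only $2^k$ patterns. For large $k$, therefore, one codebook has
\begin{align}
\label{eq:uniform}
\text{error, respectively leakage,}\ \leq\ 2e^{-cn}+2e^{-n\delta/2}
\end{align}
for every pattern of the first, respectively second, kind. The convergence of $\bar I(S)$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
(i) If $\cB$ is empty, send only zeros. Otherwise take $\mu\in\cB$ and $\nu\in\cE$. There are an increasing $F$ and numbers $x,y$ with $\mu(F)<x<y<\nu(F)$. Apply Lemma \ref{lem:decoy} with $\epsilon<(y-x)/2$, and then Lemma \ref{lem:outer} with
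\begin{align*}
a=\iota(1-y+\epsilon),\qquad b=\iota(1-x-\epsilon).
\end{align*}
At every small rate we obtain codes that are readable under the ergodic laws in the neighborhood $\{\lambda:\lambda(F)<x\}$ of $\mu$, and sealed under those in the neighborhood $\{\lambda:\lambda(F)>y\}$ of $\nu$.

For fixed $\mu$, finitely many of the latter neighborhoods cover $\cE$. Intersect the corresponding neighborhoods of $\mu$. Finitely many such intersections cover $\cB$. This produces a finite array of code sequences $C_{uv}$ with two properties:
\begin{itemize}
\item under each ergodic law in $\cB$, some row $u$ has all of its entries readable;
\item under each ergodic law in $\cE$, every row has a sealed entry.
\end{itemize}

Regard $W$ as an element of $\Z_{M_k}$. Independently for each row $u$, choose shares $W_{uv}$ uniformly subject to $\sum_vW_{uv}=W$. Divide the transmission into equal segments, one per entry, padding with zeros if necessary. Send $W_{uv}$ on its segment using $C_{uv}$, with independent encoder randomness. Each share is uniform, and the noise on each segment has the listener's stationary law.

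A listener in $\cB$ recovers a whole row, and hence $W$. For a listener in $\cE$, replace the observation of one sealed segment per row by a sample from the corresponding $\omega_s$. Given the pattern and the shares, the segments' observations are independent, so this changes the joint law by $o(1)$ in total variation. The remaining shares are jointly independent of $W$, so the combined code is sealed.

On the Gaussian channel, the amplitudes used are bounded independently of $k$. Confining the code to a small enough fixed fraction of the transmission meets the power constraint.

(ii) Suppose that $\Phi$ is increasing, and fix an integer $J$. For $1\leq j\leq J$, the sets
\begin{align*}
\cB_j=\{\Phi\leq(j-1)/J\},\qquad\cE_j=\{\Phi\geq j/J\}
\end{align*}
satisfy the hypothesis of (i). Let the password consist of $J$ independent uniform pieces, each taking $e^{kR/J+o(k)}$ values. For small $R$, send piece $j$ on its own segment, with the code for $(\cB_j,\cE_j)$.

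Under an ergodic $\mu$, the first $u=\lfloor J\Phi(\mu)\rfloor$ pieces are sealed, and those with $j\geq u+2$ are readable. Decoding the readable pieces and enumerating the rest succeeds within $e^{(u+1)kR/J+o(k)}$ guesses, with probability tending to one. Replacing the sealed observations as above gives
\begin{align*}
P(G_\mu\leq n)\leq ne^{-ukR/J+o(k)}+o(1).
\end{align*}
Hence $(kR)^{-1}\log G_\mu$ is within $2/J$ of $\Phi(\mu)$ with probability tending to one.

Conversely, if $\Phi$ is realizable, \eqref{eq:monotone} shows that it is increasing on ergodic laws. For general $\nu\preceq\mu$, take an ordered coupling of their blocks of length $l$, and approximate it by a law with rational probabilities on the same support. Concatenate pairs of blocks with these frequencies, repeat the result periodically, and give it a uniform phase. The two coordinates have ergodic laws $\nu'\preceq\mu'$. They approach $\nu$ and $\mu$ as $l$ grows and the approximation improves, so continuity gives $\Phi(\nu)\leq\Phi(\mu)$.
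\end{IEEEproof}

To discuss averages we need control of rare events, which the following condition provides. It includes the Gilbert--Elliott erasure model with positive transition probabilities.

\begin{assumption}
\label{ass:markov}
The noise is a non-constant function of a stationary finite-state Markov chain whose transition probabilities are all positive.
\end{assumption}

From now on $\mu$ is the recipient's noise and $\nu$ the eavesdropper's.

\begin{corollary}
\label{cor:dichotomy}
For ergodic $\mu$ and $\nu$, on either channel, the following are equivalent.
\begin{enumerate}
\item[(a)] $\nu\not\preceq\mu$.
\item[(b)] $P(G_\mu\leq n)>P(G_\nu\leq n)$ for some code and some $n$.
\item[(c)] $C(\mu,\nu)>0$.
\end{enumerate}
They hold if $E(G_\mu)<E(G_\nu)$ for a single code. They also hold if $\mu\neq\nu$ have the same average noise.

When they hold and $\mu$ satisfies Assumption \ref{ass:markov}, there are codes of positive rate with
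\begin{align*}
E(G_\mu)\to1\quad\text{and}\quad E(G_\nu)/M_k\to1/2.
\end{align*}
On the erasure channel, every increasing $F\subset\{0,1\}^l$ with $\gamma=\nu(F)-\mu(F)>0$ gives
\begin{align}
\label{eq:rate}
C(\mu,\nu)\geq\frac{\gamma^2\log2}{8\,l\,|F|}.
\end{align}
\end{corollary}

\begin{IEEEproof}
Theorem \ref{thm:main} shows that (a) implies (c). By \eqref{eq:blind} with $n=1$, (c) implies (b), and by \eqref{eq:monotone}, (b) implies (a). A smaller average guesswork implies (b). If $\nu\preceq\mu$ and the average noises agree, the coupling $S'\leq S$ has $S'=S$ almost surely, so $\mu=\nu$.

Under (a), Lemma \ref{lem:decoy} supplies a window code with $I(\mu)>I(\nu)$. Use it in Lemma \ref{lem:outer} with $a=I(\nu)$ and $b=I(\mu)$, padding as before in the Gaussian case. Under Assumption \ref{ass:markov}, $P(\bar I(S)<b-\delta)$ decays exponentially \cite[Section 3.1]{DZ}. With \eqref{eq:uniform}, this gives $P(G_\mu>1)\leq e^{-c'k}$ for large $k$. We can keep $\delta$, and hence $c'$, fixed as $R$ decreases. For $R<c'$ we get $E(G_\mu)\leq1+M_ke^{-c'k}\to1$. The limit for $E(G_\nu)$ follows from \eqref{eq:blind} and $E(G_\nu)\leq(M_k+1)/2$.

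Finally, on the erasure channel, $\epsilon=\gamma/2$ in Lemma \ref{lem:decoy} gives $I(\mu)-I(\nu)\geq\iota\gamma/2$. Lemma \ref{lem:outer} then yields \eqref{eq:rate}.
\end{IEEEproof}

The remaining results of this section concern the erasure channel. The design criterion proposed in \cite{CDCM} is the difference between the growth rates of the two average guessworks. Its optimum over all codes, with arbitrary password distributions, is the case $\alpha=1$ of
\begin{align*}
\Delta_m(\alpha)=\limsup_{k\to\infty}\frac1k\log\sup_{\text{codes of length }k}
\frac{E(G_\nu^\alpha)}{E(G_\mu^\alpha)}.
\end{align*}
Let $\Gamma_k$ be the largest value of $\log(\nu(F)/\mu(F))$ over non-empty increasing $F\subset\{0,1\}^k$.

\begin{theorem}
\label{thm:average}
If $\mu$ and $\nu$ satisfy Assumption \ref{ass:markov}, then $\Gamma=\lim_k\Gamma_k/k$ exists and is finite. For all $m\geq2$ and $\alpha>0$ we have $\Delta_m(\alpha)\leq\Gamma$ and, with the other parameter held fixed,
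\begin{align*}
\lim_{m\to\infty}\Delta_m(\alpha)=\lim_{\alpha\to\infty}\Delta_m(\alpha)=\Gamma.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Since the transition probabilities are positive, there is a constant $K$ such that, under either law, the probability of a concatenation of two patterns is within a factor $K$ of the product of their probabilities. Taking products of increasing sets gives $\Gamma_{j+k}\geq\Gamma_j+\Gamma_k-2\log K$, so the limit exists. It is finite because pattern probabilities decay at most exponentially.

The function $s\mapsto E(G_s^\alpha)$ is positive and increasing. It is thus a positive combination of indicators of increasing sets, which proves $\Delta_m(\alpha)\leq\Gamma$.

For the lower bounds we may suppose $\Gamma>0$, as a constant password has ratio one. Take $l$ large, and $F$ attaining $\Gamma_l>0$. Use a code of length $l$ independently in successive blocks, the password being the tuple of the blocks' passwords. Let $g(t)$ be the quantity in Proposition \ref{prop:arikan} for one block with pattern $t$. Given the pattern, this quantity multiplies over blocks, so
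\begin{align}
\label{eq:block}
\Delta_m(\alpha)\geq\frac1l\left(\log\frac{E_\nu g}{E_\mu g}-2\log K\right).
\end{align}
It suffices to make a multiple of $g$ approach $1_F$, and then let $l\to\infty$.

For large $m$, use the scheme of \cite{ISN}. The block's password is the sum of independent uniform shares in $\Z_M$, one for each $d\in F$. Character $i$ carries the shares with $d_i=1$, which is possible if $m\geq M^{|F|}$. Share $d$ is lost exactly when $d\leq t$. Hence $g=M^\alpha$ on $F$ and $g=1$ off $F$, and we let $M\to\infty$.

For large $\alpha$, let the block's password be a bit that equals $1$ with probability $\eta$. Encode $1$ as the zero block, and $0$ as a uniform element $D$ of $F$. Fix $\lambda\in(0,1)$ and choose $\eta$ so that $(1-\eta)/\eta=\lambda^{1+\alpha}$. With $q_t=P(D\leq t)$, which is positive exactly on $F$,
\begin{align*}
g(t)=(1-\eta)(1-q_t)+\eta\left(1+\lambda q_t^{1/(1+\alpha)}\right)^{1+\alpha}.
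\end{align*}
As $\alpha\to\infty$, $g(t)/(1+\lambda)^{1+\alpha}$ tends to $q_t^{\lambda/(1+\lambda)}$. This tends to $1_F(t)$ as $\lambda\downarrow0$, and \eqref{eq:block} finishes the proof.
\end{IEEEproof}

Erasures often occur when a fluctuating signal level, modeled on a logarithmic scale as a Gaussian process, drops below a threshold. In that case the size of the secrecy capacity can be bounded from both sides, with no restriction on the range of the correlations. A related use of thresholded, weakly correlated Gaussians for submodular functions appears in \cite{AUV}.

\begin{theorem}
\label{thm:gauss}
Let $\mu$ and $\nu$ be the laws of $1_{\{Z_i\leq\tau\}}$ and $1_{\{Z'_i\leq\tau\}}$, where $Z,Z'$ are stationary ergodic Gaussian processes with mean zero, variance one and autocorrelations $r,r'$. With $\delta=\sup_t|r(t)-r'(t)|$,
\begin{align*}
C(\mu,\nu)\leq\frac4\pi\sqrt\delta\,\log m.
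\end{align*}
If $r$ and $r'$ are non-negative, then also
\begin{align*}
C(\mu,\nu)\geq\frac{e^{-\tau^2}}{4\pi}\,\delta\log m.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Take codes of rate $R$ that are readable under $\mu$ and sealed under $\nu$. Fano's inequality and the continuity of conditional entropy in total variation give
\begin{align}
\label{eq:fano}
kR\leq I_\mu(W;Y|S)-I_\nu(W;Y|S)+o(k),
\end{align}
where the subscript indicates the noise law.

For $z\in\R^k$, let $B(z)=\{i:z_i>\tau\}$. Let $f(z)$ be either $H(X_{B(z)})$ or $H(X_{B(z)}|W)$. Both are submodular, and change by at most $\log m$ when one coordinate crosses $\tau$.

Let $\zeta_0,\ldots,\zeta_k$ be independent centered normals of variance $\delta$, independent of $Z$ and $Z'$. The vectors $(Z_i+\zeta_i)_i$ and $(Z'_i+\zeta_0)_i$ have equal marginals. Their off-diagonal covariances satisfy $r(i-j)\leq r'(i-j)+\delta$, so Proposition \ref{prop:slepian} gives
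\begin{align*}
Ef((Z_i+\zeta_i)_i)\geq Ef((Z'_i+\zeta_0)_i).
\end{align*}
Either perturbation moves a given coordinate across $\tau$ with probability at most $E|\zeta_0|/\sqrt{2\pi}=\sqrt\delta/\pi$. Repeating the argument with $Z$ and $Z'$ exchanged, we find
\begin{align*}
|Ef(Z)-Ef(Z')|\leq\frac2\pi k\sqrt\delta\,\log m.
\end{align*}
The mutual information is the difference of the two choices of $f$, so \eqref{eq:fano} gives the upper bound.

For the lower bound, fix $t\geq1$. For two standard normals with correlation $\rho\in[0,1)$, the probability that both are at most $\tau$ has derivative in $\rho$ equal to
\begin{align*}
\frac{e^{-\tau^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\geq\frac{e^{-\tau^2}}{2\pi}.
\end{align*}
The two listeners' probabilities of losing both of the characters $i$ and $i+t$ therefore differ by some $\gamma\geq e^{-\tau^2}|r(t)-r'(t)|/(2\pi)$. As the average noises agree, whoever is more likely to lose both is also more likely, by $\gamma$, to receive both.

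Use a window of length $2t$, in which each pair $(i,i+t)$ carries an independent uniform letter of $\A$. If the eavesdropper is more likely to lose both, repeat the letter. Otherwise send two uniform characters whose sum modulo $m$ is the letter. In either case $I(\mu)-I(\nu)=t\gamma\log m$, so Lemma \ref{lem:outer} gives $C(\mu,\nu)\geq(\gamma/2)\log m$. Take the supremum over $t$.
\end{IEEEproof}

\section{Examples}

We start with two-state Markov noise. Let $b_j\in(0,1)$ be the probability that the recipient's chain stays in state $j$, and let $e_j\in(0,1)$ be the same for the eavesdropper. Suppose that at least one chain is non-negatively correlated, so $b_0+b_1\geq1$ or $e_0+e_1\geq1$. Then, on either channel,
\begin{align}
\label{eq:gilbert}
C(\mu,\nu)>0\iff e_1>b_1\ \text{ or }\ e_0<b_0.
\end{align}
Secrecy is possible exactly when the eavesdropper's bad spells are longer on average, or her good spells are shorter.

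To see this, note that if $e_1>b_1$, a long enough block of ones is more likely under $\nu$. If $e_0<b_0$, so is the event that a long enough block contains a one. If neither inequality holds, the correlation condition gives $1-e_0\leq b_1$. For all states $i\leq j$, the eavesdropper's chance of moving from $i$ to $1$ is then at most the recipient's chance of moving from $j$ to $1$. The stationary distributions are ordered too, so the chains can be coupled step by step, and $\nu\preceq\mu$.

The door reader of the introduction has $b_1=0.99$. It can therefore be sent a secret whenever the eavesdropper's erasures form a two-state chain with mean burst length above $100$, however rare the bursts are.

Next consider the jamming by pseudo-noise sequences proposed in \cite{CDCM}. Let the recipient's erasures have period $l$, with $j\geq1$ characters received per period and a uniform phase unknown to the sender. Let the eavesdropper's erasures be Bernoulli with parameter $p\in(0,1)$. Then
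\begin{align}
\label{eq:periodic}
C(\mu,\nu)=\frac jl\,p\log m.
\end{align}
For the upper bound, $I(W;X_B)-I(W;X_{B'})\leq|B\setminus B'|\log m$ for any sets $B,B'$ of positions. By \eqref{eq:fano}, every stationary coupling of $S\sim\mu$ and $S'\sim\nu$ gives
\begin{align}
\label{eq:coupling}
C(\mu,\nu)\leq P(S_1=0,S'_1=1)\log m,
\end{align}
and we take the independent one.

For the lower bound, Lemma \ref{lem:outer} with $V=X_1$ gives codes of any rate below $p\log m$ that are readable without noise and sealed under $\nu$. Encode the password with a Reed--Solomon code of length $l$ and dimension $j$ over a large prime field. Send each of its symbols, which are uniform, by such a code on its own residue class modulo $l$. The recipient receives $j$ classes intact, while all $l$ are sealed for the eavesdropper.

Figure 3 of \cite{CDCM} compares a deterministic channel with $14\%$ erasures to a Bernoulli channel with $10\%$. If the former is periodic, its listener can be sent $0.086$ secret bits per binary character.

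The coupling bound \eqref{eq:coupling} can also be far from the truth. For $0<\delta\leq1/2$, let $Z$ be the Gaussian process whose spectral measure is the Riesz product
\begin{align*}
\prod_{j\geq1}\big(1+2\delta\cos(3^j\theta)\big)\frac{d\theta}{2\pi}.
\end{align*}
Its autocorrelation lies in $[0,\delta]$ at non-zero lags, and the measure is continuous and singular \cite{Zygmund}. Hence $Z$ is ergodic \cite{CFS} and has zero entropy \cite{Rue}. Let $\mu$ be the law of its thresholded version, with erasure probability $p$, and let $\nu$ be Bernoulli with the same $p$.

A zero entropy process and a Bernoulli process are independent in every stationary coupling \cite{Furstenberg}. The bound \eqref{eq:coupling} is therefore $p(1-p)\log m$, the value that periodic noise attains in \eqref{eq:periodic}. Yet Theorem \ref{thm:gauss} shows that the capacity, while positive, tends to zero with $\delta$. A jamming sequence can thus be perfectly predictable from its past and still offer almost no secrecy against Bernoulli noise.

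Finally, the explicit test \eqref{eq:gilbert} has no counterpart for general hidden Markov noise. The reduction below is from probabilistic automata, which were applied to channel capacity in \cite{EP}.

\begin{corollary}
No algorithm decides whether $C(\mu,\nu)>0$ on the binary erasure channel, when $\mu$ and $\nu$ are given as functions of stationary irreducible finite Markov chains with rational transition probabilities.
\end{corollary}

\begin{IEEEproof}
It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than $1/2$ \cite{GO}. Given an automaton, add a letter $\#$ to its alphabet, and represent the letters by distinct binary strings of a common length and of weight one.

Build each noise from frames, with a uniform phase. A frame consists of the marker $01110$, an independent uniform letter, and a test bit. The test bit is $0$ unless the letter is $\#$. In that case it is a fair bit under $\mu$. Under $\nu$ it is $1$ exactly when a fresh run of the automaton accepts the word read since the previous $\#$. Both laws have the required form, since each $\#$ resets the state.

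If no word is accepted with probability above $1/2$, use the same phase and letters for both noises and couple the test bits. This gives $\nu\preceq\mu$.

Conversely, suppose $\nu\preceq\mu$. Fix a word $w$, and couple $S'\leq S$ over the length of $|w|+2$ frames. Three consecutive ones occur only in a marker, so the phases agree. The letters of complete frames then agree, as they have equal weights. Condition on the event that the window starts at a frame boundary and its letters spell $\#w\#$. Comparing the last test bits shows that $w$ is accepted with probability at most $1/2$. Corollary \ref{cor:dichotomy} completes the reduction.
\end{IEEEproof}

\section{Conclusions}

For stationary ergodic erasures, and for Gaussian noise that switches between two levels in a stationary ergodic manner, stochastic domination is the only obstacle to hiding a password. When it holds, the eavesdropper guesses at least as well as the recipient for every source and every code. When it fails, the smallest difference in guesswork can be turned into the largest one. Up to scale and approximation, monotonicity is likewise the only constraint on a continuous dependence of coded guesswork on the noise law.

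Our codes are obtained by random selection, and the rate \eqref{eq:rate} may be exponentially small in the length of the event that separates the two noises. We do not know whether that loss is necessary, nor the value of the capacity for general two-state Markov erasures. The Gaussian construction uses the fact that there are only two noise levels, and the corresponding criterion for correlated fading with more levels remains open.

\end{document}
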